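\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\softmax}{\mathrm{softmax}}

\title{The Sample Complexity of Post-hoc Calibration by $g$-Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Post-hoc calibration should make the outputs of a trained network usable as probabilities without spoiling its predictions. Rahimi et al.\ proved that added $g$-layers give multi-class calibration if they minimize the population Negative Log-Likelihood (NLL) over all functions. We remove this hypothesis and determine how much data is needed in its place. For every number of classes $n$, every small $\eps$ and every $\delta\le1$, we find the number of samples that is necessary and sufficient for multi-class calibration error $\eps$ with an NLL increase of at most $\delta$. The two bounds agree up to a factor $2^{O(n)}$ that does not depend on $\eps$ or $\delta$. The upper bound is attained by a finite deterministic $g$-layer, and the lower bound holds for all post-hoc methods, including randomized ones. The answer is $\delta^{-(n-1)/2}\eps^{-2}$ for $\delta\ge\eps^2$, and it passes through further phases below that threshold. For two classes, order $\eps^{-3}$ samples are needed for $\delta=\eps^2$ and already suffice for $\delta=\eps^4$. We also show that when the sample size $N$ is subexponential in $n$, guaranteed calibration costs about $\log(n/\log N)$ in NLL, even for a base network that was perfectly calibrated.
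\end{abstract}

\section{Introduction}

A classifier with $n$ classes outputs a probability vector $W$. It is \emph{multi-class calibrated} if $P(y\mid W)=W_y$ for each class $y$. Trained neural networks often lack this property~\cite{guo}. The usual remedy is to freeze the network $f$ and fit a further map $g$ on a held-out calibration set.

Rahimi et al.~\cite{rahimi} justified this remedy by proving that $g\circ f$ is calibrated whenever $g$ minimizes the expected NLL among all maps of the logits. They argued that this minimization is manageable because the logits have far lower dimension than the input. Their theorem assumes an exact optimum under the true distribution, however. It gives no guarantee for a finite network trained on a finite sample, and they left open how best to avoid overfitting the calibration set.

Calibration alone is easy to obtain from a sample, by always predicting the class frequencies. The real question is how many samples give calibration error $\eps$ while adding at most $\delta$ to the loss of $f$. The sharpest answer we know of is due to Hu, Tian and Yang~\cite{hty}, who obtain the rate $\Theta(\eps^{-3})$ in an online model with two classes, $\delta=\eps^2$ and a Lipschitz loss. For many classes, Bairaktari and Nguyen~\cite{bn} preserve the squared loss with polynomially many samples, but under weaker measures of calibration.

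Here we answer the question for the NLL and i.i.d.\ data, for every $n$ and every relation between $\eps$ and $\delta$. We first show that a finite $g$-layer trained on the empirical NLL is calibrated, with an explicit error bound and no optimality hypothesis (Theorem~\ref{thm:finite}). Our main result gives the minimax sample complexity, with no logarithmic gap (Theorem~\ref{thm:main}). When $\delta<\eps^2$ it is attained by a new procedure, which uses the miscalibration it detects to pay for discretizing the output. Finally, we quantify the loss that cannot be avoided when there are many classes (Theorem~\ref{thm:many}).

\section{Preliminaries}

Let $(X,Y)$ be an input and its label, with $Y\in\{1,\dots,n\}$ and $n\ge2$. Put $d=n-1$, and write $\Delta$ for the open probability simplex in $\R^n$ and $e_y$ for the $y$-th unit vector. The base network has logits $f(X)$ and output $V=\softmax(f(X))\in\Delta$. We describe a $g$-layer by the map $g$ that it applies to $V$. On logits this is the map $z\mapsto\log g(\softmax(z))$. In our lower bounds one may take $f(X)=\log V$, so a method gains nothing from seeing the logits. Logarithms are natural, and $c,C$ denote positive absolute constants.

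\paragraph{Loss and calibration error.}
For a random probability vector $W$, define
\[
L(W)=-\E\log W_Y,\qquad \CE(W)=\E\,\big\|P(\cdot\mid W)-W\big\|_1 .
\]
The second quantity involves no binning, and it vanishes exactly when $W$ is multi-class calibrated.

\paragraph{Post-hoc methods.}
A method receives $N$ independent copies of $(V,Y)$ and a random seed, and returns a map $g$ from $\Delta$ to its closure. We allow $g$ to be randomized, that is, a Markov kernel. The quantities $L(g(V))$ and $\CE(g(V))$ are computed on a fresh pair $(V,Y)$ with $g$ held fixed.

\begin{definition}\label{def:cal}
A method is an \emph{$(\eps,\delta)$-calibrator} if, for every law of $(V,Y)$ with $L(V)<\infty$,
\[
\E\,\CE(g(V))\le\eps\qquad\text{and}\qquad \E\,L(g(V))\le L(V)+\delta ,
\]
the expectations being over the sample and the seed. We write $N^*(n,\eps,\delta)$ for the least $N\ge1$ for which such a method exists.
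\end{definition}

We call $L(g(V))-L(V)$ the \emph{excess loss}.

\section{Calibration from Finite Samples}

In this notation, the theorem of \cite{rahimi} says that $\CE(g(V))=0$ if $g$ minimizes $L(g(V))$ over all functions. The minimum value is the conditional entropy $H(Y\mid V)$. Our first result replaces the set of all functions by a finite layer, and the population by a sample. For $0<\delta\le1$ put
\[
K_\delta=\big(44/\sqrt\delta\big)^{d}.
\]

\begin{theorem}\label{thm:finite}
Let $g$ be the layer of resolution $\delta$ from Section~\ref{sec:find}, which has at most $K_\delta$ hidden units, fully trained on $N$ samples. For every law with $L(V)<\infty$,
\[
\E\,\CE(g(V))\le\sqrt{\frac{2dK_\delta}{N+1}},\qquad
\E\,L(g(V))\le L(V)+\frac\delta3+\frac{dK_\delta}{N+1}.
\]
If $\delta\to0$ and $K_\delta/N\to0$, then also $\E\,L(g(V))\to H(Y\mid V)$.
\end{theorem}

Thus the optimality assumed in \cite{rahimi} and the calibration deduced from it are both reached in the limit. The next theorem shows that this sample size is the best possible for $\delta\ge\eps^2$, and finds the best possible one for all smaller $\delta$.

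\begin{theorem}[Main theorem]\label{thm:main}
For all $n\ge2$, $0<\eps\le1/400$ and $0<\delta\le1$,
\[
c^{\,d}\,\Phi\;\le\;N^*(n,\eps,\delta)\;\le\;C^{\,d}\,\Phi ,
\]
where, with $K=\delta^{-d/2}$,
\[
\Phi=
\begin{cases}
\dfrac{K}{\eps^2}, & \delta\ge\eps^2,\\[2.5ex]
\dfrac1{\eps^{d+2}}+\dfrac{K\delta}{\eps^4}+\dfrac{K\sqrt\delta}{\eps^2}+\dfrac{\sqrt K}{\eps^2}+\dfrac{K^{2/3}}{\eps^{4/3}}, & \delta<\eps^2 .
\end{cases}
\]
The upper bound is attained by a method whose output is a deterministic $g$-layer with at most $C^dK$ hidden units.
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{lcccc}
\toprule
 & $\eps^2\le\delta\le1$ & $\eps^4\le\delta\le\eps^2$ & $\eps^8\le\delta\le\eps^4$ & $\delta\le\eps^8$\\
\midrule
$n=2$ & $\delta^{-1/2}\eps^{-2}$ & $\eps^{-3}$ & $\delta^{-1/4}\eps^{-2}$ & $\delta^{-1/3}\eps^{-4/3}$\\
$n=3$ & $\delta^{-1}\eps^{-2}$ & $\eps^{-4}$ & $\delta^{-2/3}\eps^{-4/3}$ & $\delta^{-2/3}\eps^{-4/3}$\\
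$n\ge4$ & $\delta^{-d/2}\eps^{-2}$ & $\delta^{1-d/2}\eps^{-4}$ & $\delta^{(1-d)/2}\eps^{-2}$ & $\delta^{(1-d)/2}\eps^{-2}$\\
\bottomrule
\end{tabular}
\caption{The order of $N^*(n,\eps,\delta)$ for fixed $n$, where $d=n-1$.}
\label{tab:rates}
\end{table}

Each of the five terms dominates somewhere; see Table~\ref{tab:rates}. With two or three classes there is an abrupt transition. As the sample size grows by a constant factor through $\eps^{-(n+1)}$, the attainable excess loss falls from above $\eps^2$ to $\eps^4$.

The terms have the following meaning. An excess loss of $\delta$ allows the simplex to be cut into about $K$ cells, and estimating the label distribution in every cell takes $K/\eps^2$ samples. A method can avoid this cost in two ways. If the cells are already calibrated, it only has to detect that fact, which accounts for the last two terms. If they are miscalibrated by $\eps$, a partial correction lowers the loss by about $\eps^4\min(N/K,N^2/K^2)$. Once this gain exceeds $\delta$ it pays for a coarser partition, which accounts for the second and third terms. The first term is the cost of estimation on the coarsest partition needed. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

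\paragraph{Networks with many classes.}
Because of the factor $c^d$, the lower bound above says little when $\delta$ is large. The following result covers that range, where the sample size is less than exponential in $n$.

\begin{theorem}\label{thm:many}
Let $0<\eps\le1/12$ and $(n/\eps)^6\le N\le e^n$.
\begin{enumerate}
\item[(a)] There is an $(\eps,\delta)$-calibrator with $N$ samples and $\delta=\log(n/\log N)+2$.
\item[(b)] There is a law with $\CE(V)=0$ and $L(V)\le\log(\eps^{-1}\log N)+3$ that has the following property. If a method with $N$ samples guarantees $\E\,\CE(g(V))\le\eps$ for all laws, then on this law
\[
\E\,L(g(V))-L(V)\ge(1-6\eps)\log\frac{\eps^2n}{\log N}-5 .
\]
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:finite}, part (b) gives $N^*=e^{\Theta(n)}$ for all fixed $\eps\le1/12$ and $\delta>0$. For fixed $\eps$ and $N$ polynomial in $n$, it gives a calibrated network of loss $O(\log\log n)$ whose loss after post-processing is at least $(1-6\eps-o(1))\log n$. This is nearly the loss of uniform guessing.

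\paragraph{Partially trained networks.}
The upper bounds assume nothing about $V$ beyond finite loss. So $V$ may come from a network that was stopped early, or from one already followed by temperature scaling or by the dense layers of \cite{rahimi}. Whatever those steps gained in NLL is kept, up to $\delta$.

\paragraph{Classwise and top-$r$ errors.}
Let $A(W)$ be any set of classes chosen from $W$, and let $\sigma=\sum_{y\in A(W)}W_y$. Jensen's inequality gives $\E|P(Y\in A(W)\mid\sigma)-\sigma|\le\CE(W)/2$. Our upper bounds therefore also control the classwise, top-$r$ and within-top-$r$ errors considered in \cite{rahimi}.

\section{Finding a Calibrated Network from a Sample}\label{sec:find}

Fix a resolution $\delta\in(0,1]$ and a shift $u\in[0,1)$. The \emph{cell} of $v\in\Delta$ is the integer vector $J(v)$, and the \emph{centre} of a cell $j$ is the point $c_j\in\Delta$, where
\begin{equation}\label{eq:grid}
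J_y(v)=\Big\lfloor\sqrt{nv_y/\delta}+u\Big\rfloor,\qquad c_{j,y}\propto\big(j_y-u+\tfrac12\big)^2+\tfrac14 .
\end{equation}
The layer has one indicator unit for each cell, with trainable weights $\theta_j\in\R^n$, and computes
\[
g(v)=\softmax\big(\log c_{J(v)}+\theta_{J(v)}\big).
\]
The shift is drawn uniformly before training and then frozen, so $g$ is deterministic.

\paragraph{Initialization and training.}
At $\theta=0$ the layer is close to the identity, like the transparent layers of \cite{rahimi}. We use two training rules on a batch of $N$ samples.

\emph{Full training} minimizes the empirical NLL after adding one artificial observation of each class to each cell. If cell $j$ holds $N_j$ samples, of which $N_{j,y}$ have label $y$, its output is $(N_{j,y}+1)/(N_j+n)$.

\emph{One-step training} takes a single gradient step from $\theta=0$. Put
\begin{equation}\label{eq:params}
\kappa=N/K_\delta,\qquad r=\lceil\kappa\rceil,\qquad s=\min\big(1/r,\sqrt{\delta/r}\big).
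\end{equation}
Let $S_j$ be the sum of $e_{Y_i}-c_j$ over the first $\min(N_j,r)$ samples in cell $j$, and set $\theta_j=sS_j$.

\paragraph{Measuring miscalibration.}
Take a batch of $N+1$ samples, again with cell counts $N_j$. For $N_j\ge2$, let $U_j$ be the average of $\langle e_{Y_i}-c_j,e_{Y_{i'}}-c_j\rangle$ over pairs $i\ne i'$ in cell $j$. Define
\begin{equation}\label{eq:T}
T(u)=\frac1{N+1}\sum_{j:N_j\ge2}\varphi(N_j)\,U_j,\qquad \varphi(k)=k\min(k-1,r).
\end{equation}
The \emph{score} of the batch at this resolution is $\frac{n}{\kappa\eps^2}\int_0^1T(u)\,du$.

\paragraph{Choosing the resolution.}
For $\delta\ge\eps^2$ we use full training at resolution $\delta$. For $\delta<\eps^2$ we proceed as follows.
\begin{enumerate}
\item Put $\delta_\ell=2^\ell\delta$, and let $\bar\ell$ be the least $\ell\ge0$ with $\delta_\ell\ge\eps^2/(16n)$.
\item Draw $15$ batches of size $N+1$. For each $\ell<\bar\ell$, let $\hat\lambda_\ell$ be the median of their scores at resolution $\delta_\ell$. Put $\hat\lambda_{\bar\ell}=0$.
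\item Let $\ell^*$ be the least $\ell$ with $\hat\lambda_\ell\le2$. If $\ell^*=0$, select level $0$. Otherwise select level $\ell^*-1$ with probability $1/\hat\lambda_{\ell^*-1}$, and level $\ell^*$ with the remaining probability.
\item Build the layer of the selected level with a fresh shift, and train it on a fresh batch of size $N$. Use full training at level $\bar\ell$ and one-step training at the other levels.
\end{enumerate}
Level $\ell^*$ is well calibrated but may be too coarse to preserve the loss. Level $\ell^*-1$ is miscalibrated, and for that reason the gradient step lowers its loss. The random choice in step~3 uses this gain to cancel the cost of level $\ell^*$.

\section{Related Work}

B\l asiok et al.~\cite{bghn} gave a robust form of the principle in \cite{rahimi}: a binary predictor whose population loss cannot be much improved by Lipschitz post-processing has small smooth calibration error. Finite-sample guarantees for two classes mostly rest on histogram binning~\cite{ze,klm,gpr,ssh}, and Gupta et al.~\cite{gpr} showed qualitatively that distribution-free calibration requires a discretized output. Our full training rule is a form of binning, and Theorem~\ref{thm:finite} follows this line of work. The new content of the paper lies mainly in Theorems~\ref{thm:main} and~\ref{thm:many}.

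The two requirements of Definition~\ref{def:cal} come from online recalibration~\cite{ke,oks}. The closest result is that of Hu, Tian and Yang~\cite{hty}. For two classes they attain $(\eps,\eps^2)$ in $O(\eps^{-3})$ rounds for Lipschitz proper losses, a class that excludes the NLL, and they prove a matching lower bound for the squared loss. Their adversarial model differs from ours, and we make no claim about it. For many classes, Gopalan et al.~\cite{ghr} proved that \emph{testing} calibration needs exponentially many samples. This does not by itself bound the cost of \emph{producing} a calibrated predictor. They and Bairaktari and Nguyen~\cite{bn} give efficient algorithms for relaxed notions of calibration. With no loss constraint, even online calibration takes only polynomially many rounds in $n$ for fixed $\eps$~\cite{peng}. Sharp rates are also known for multicalibration~\cite{clnr}, calibrated multiaccuracy~\cite{lnr} and multi-class omniprediction~\cite{rok}, which impose different requirements.

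Several of our tools are borrowed. Randomized rounding with a second-order cost appears in \cite{oks,fkoplst}, and for the binary NLL in \cite{lss}. The shift in \eqref{eq:grid} is subtractive dither~\cite{schuchman}, and coverings of the simplex in KL divergence are studied in \cite{tang}. The risk bound for the add-one estimator is classical; see \cite{mg}. Statistics like \eqref{eq:T} are used to test conditional independence~\cite{cdks} and calibration~\cite{tcal}. The lower bound in Theorem~\ref{thm:main} uses hidden random signs, as in \cite{paninski,rok}, and masks them with heavy atoms, as in closeness testing~\cite{cdvv,dk}. The last two terms of $\Phi$ have the form of the closeness-testing rate.

\section{Conclusion}

The optimality hypothesis in the theory of $g$-layers can be replaced by a sample size. For each number of classes we have found that sample size up to a constant factor, for all small $\eps$ and all $\delta\le1$, and a single finite layer attains it. With many classes, no method can guarantee multi-class calibration from a subexponential sample and also preserve the NLL. Good performance in that range must therefore rely on properties of the data.

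Our guarantees are in expectation and concern the NLL. The constants are too large for the procedure to be practical as it stands, and the best base of the factor $C^d$ remains open.

\appendix

\section{Proofs of the upper bounds}\label{app:upper}

Given a finite partition of $\Delta$, write $J$ for the cell of $V$, and put $p_j=P(J=j)$ and $\eta_j=P(\cdot\mid J=j)$. Cells with $p_j=0$ are ignored. If a predictor takes the value $w_j$ on cell $j$, then Jensen's inequality gives
\begin{equation}\label{eq:cecell}
\CE(w_J)\le\sum_jp_j\|\eta_j-w_j\|_1 .
\end{equation}
We use Pinsker's inequality in the form $\KL(v\|w)\ge\frac12\|v-w\|_1^2$.

\subsection{Lemma about the grid}

\begin{lemma}\label{lem:grid}
For each $u$, the grid \eqref{eq:grid} has at most $K_\delta$ nonempty cells. For each $v\in\Delta$ and each $y$,
\[
\E_u\big[-\log c_{J(v),y}\big]\le-\log v_y+\delta/3 .
\]
In particular, $\E_uL(c_J)\le L(V)+\delta/3$.
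\end{lemma}

\begin{proof}
Put $x_y=\sqrt{nv_y/\delta}$, so that $\sum_yx_y^2=n/\delta$. Then $J_y-u+\frac12=x_y+\xi_y$, where each $\xi_y$ is uniform on $[-\frac12,\frac12]$. For $|\xi|\le\frac12$,
\[
\big((x+\xi)^2+\tfrac14\big)\big((x-\xi)^2+\tfrac14\big)=\big(x^2-\xi^2+\tfrac14\big)^2+\xi^2\ge x^4 .
\]
By the symmetry of $\xi_y$, the weights $A_y=(x_y+\xi_y)^2+\frac14$ therefore satisfy $\E\log A_y\ge\log x_y^2$. Also $\E\sum_yA_y=n/\delta+n/3$. Jensen's inequality gives
\[
\E\big[-\log c_{J(v),y}\big]\le\log(n/\delta+n/3)-\log(nv_y/\delta)\le-\log v_y+\delta/3 .
\]

To count cells, first choose the index $y^*$ of a largest coordinate of $v$, in one of $n$ ways. We have $\sum_yx_y\le n/\sqrt\delta\le2d/\sqrt\delta$. So the other $d$ coordinates of $J$ are nonnegative integers with sum at most $m=\lfloor3d/\sqrt\delta\rfloor$, and there are at most $\binom{m+d}{d}\le(4e/\sqrt\delta)^d$ choices for them. If $x$ and $x'$ share all these choices, then
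\[
|x_{y^*}^2-x_{y^*}'^2|\le\sum_{y\ne y^*}|x_y-x'_y|\,(x_y+x'_y)\le d\,(x_{y^*}+x'_{y^*}).
\]
Hence $|x_{y^*}-x'_{y^*}|\le d$, which leaves at most $n$ values for $J_{y^*}$. Since $n^2\le4^d$ and $16e<44$, the count follows.
\end{proof}

\subsection{Full training}

\begin{lemma}\label{lem:full}
Fix a partition with at most $K$ cells. Let $w_{j,y}=(N_{j,y}+1)/(N_j+n)$ be computed from $N$ samples. Then
\[
\E\,\CE(w_J)\le\sqrt{\frac{2dK}{N+1}},\qquad \E\,L(w_J)\le H(Y\mid J)+\frac{dK}{N+1}.
\]
Moreover, $H(Y\mid J)\le L(c_J)$ for any probability vectors $c_j$.
\end{lemma}

\begin{proof}
For $B\sim\Bin(k,p)$ we have $p\,\E[1/(B+1)]\le1/(k+1)$. By Jensen's inequality,
\[
\E\big[\KL(\eta_j\|w_j)\mid N_j=k\big]\le\log\sum_y\eta_{j,y}^2\,\E\Big[\frac{k+n}{N_{j,y}+1}\,\Big|\,N_j=k\Big]\le\log\frac{k+n}{k+1}\le\frac d{k+1}.
\]
The same binomial bound, applied to $N_j$, gives $\E\sum_jp_j\KL(\eta_j\|w_j)\le dK/(N+1)$. The first claim follows from \eqref{eq:cecell} and the inequalities of Pinsker and Jensen. The other two follow from the identity $L(w_J)=H(Y\mid J)+\sum_jp_j\KL(\eta_j\|w_j)$, which holds for any vectors $w_j$.
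\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
The two inequalities follow from Lemmas~\ref{lem:grid} and~\ref{lem:full}. For the limit, note that
\[
H(Y\mid V)\le H(Y\mid J)\le H(Y\mid c_J)\le\log n .
\]
For each $u$, we have $c_{J(v)}\to v$ as $\delta\to0$. Mutual information is lower semicontinuous under convergence in law, so $H(Y\mid c_J)\to H(Y\mid V)$. Bounded convergence in $u$ and Lemma~\ref{lem:full} give $\limsup\E L(g(V))\le H(Y\mid V)$. The bound $L(g(V))\ge H(Y\mid V)$ always holds.
\end{proof}

For $\delta\ge\eps^2$, the choice $N=\lceil2dK_\delta/\eps^2\rceil$ gives error at most $\eps$ and excess loss at most $\delta/3+\eps^2/2\le\delta$. This proves the upper bound of Theorem~\ref{thm:main} in that case.

\subsection{One-step training and the score}

In this subsection the resolution and the shift are fixed, and $\kappa,r,s$ are as in \eqref{eq:params}. Put
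\[
b_j=\eta_j-c_j,\qquad m_j=\E\min\big(\Bin(N,p_j),r\big),\qquad a=\sum_jp_jm_j\|b_j\|_2^2 .
\]
Note that $\|b_j\|_2^2\le2$, and that the covariance matrix $\Sigma_j$ of $e_Y$ given $J=j$ has trace at most $1$.

\begin{lemma}\label{lem:step}
One-step training satisfies
\[
\E\,L(g(V))\le L(c_J)-\frac{sa}2+\frac\delta2,\qquad \E\,\CE(g(V))\le\sqrt\delta+3\sqrt{na/\kappa}.
\]
\end{lemma}

\begin{proof}
Conditioning on the cells of the samples gives $\E S_j=m_jb_j$ and $\E\|S_j\|_2^2\le r+rm_j\|b_j\|_2^2$. Hence
\begin{equation}\label{eq:moments}
\E\sum_jp_j\langle S_j,b_j\rangle=a,\qquad \E\sum_jp_j\|S_j\|_2^2\le r(1+a).
\end{equation}
By Hoeffding's lemma, the step changes the conditional loss in cell $j$ by
\[
-s\langle S_j,\eta_j\rangle+\log\sum_yc_{j,y}e^{sS_{j,y}}\le-s\langle S_j,b_j\rangle+\tfrac12s^2\|S_j\|_\infty^2 .
\]
The expected total change is thus at most $-sa+s^2r(1+a)/2$. Since $sr\le1$ and $s^2r\le\delta$, the first claim follows.

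For integers $k\ge1$ we have $\min(k,r)\ge kr/(k+r-1)$. With $B\sim\Bin(N-1,p_j)$, this gives
\[
m_j\ge Np_j\,\E\frac r{B+r}\ge\frac{Np_jr}{Np_j+r}.
\]
Therefore $\sum_jp_j/m_j\le K_\delta/N+1/r\le2/\kappa$, and Cauchy--Schwarz gives $\sum_jp_j\|b_j\|_1\le\sqrt{2na/\kappa}$.

Adding $z$ to the logits moves the softmax by at most $\|z\|_\infty$ in $\ell_1$. Indeed, at an output $w$ the derivative in direction $z$ has norm $\sum_yw_y|z_y-\langle w,z\rangle|\le\|z\|_\infty$. So \eqref{eq:cecell} and \eqref{eq:moments} give
\[
\E\,\CE(g(V))\le\sqrt{2na/\kappa}+s\sqrt{r(1+a)}\le\sqrt{2na/\kappa}+\sqrt\delta+\sqrt{a/\kappa}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:test}
The statistic \eqref{eq:T} satisfies $\E T=a$ and $\Var\,T\le r(2+12a)/N$.
\end{lemma}

\begin{proof}
Given the cells of the samples, the $U_j$ are independent with means $\|b_j\|_2^2$. The conditional mean of $T$ is therefore $\Psi=\frac1{N+1}\sum_j\varphi(N_j)\|b_j\|_2^2$. Since $N_j\sim\Bin(N+1,p_j)$, we have $\E\varphi(N_j)=(N+1)p_jm_j$. This gives $\E T=a$.

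Write each residual $e_{Y_i}-c_j$ as $b_j$ plus a centred vector. For $k\ge2$ this gives
\[
\Var(U_j\mid N_j=k)=\frac{4b_j^\top\Sigma_jb_j}k+\frac{2\operatorname{tr}\Sigma_j^2}{k(k-1)}\le\frac{4\|b_j\|_2^2}k+\frac2{k(k-1)} .
\]
We have $\varphi(k)^2/k\le r\varphi(k)$ and $\varphi(k)^2/(k(k-1))\le rk$. So the expected conditional variance of $T$ is at most $r(4a+2)/(N+1)$.

Let $\Psi_i$ be $\Psi$ with sample $i$ removed from the counts. The Efron--Stein inequality gives $\Var\,\Psi\le\sum_i\E(\Psi-\Psi_i)^2$. For $k\ge1$ we have $0\le\varphi(k)-\varphi(k-1)\le2\min(k-1,r)$. Hence
\[
\Var\,\Psi\le\frac4{(N+1)^2}\,\E\sum_jN_j\min(N_j-1,r)^2\|b_j\|_2^4\le\frac{8ra}{N+1}.
\]
Adding the two contributions proves the lemma.
\end{proof}

\subsection{The upper bound of Theorem~\ref{thm:main} for $\delta<\eps^2$}

Write $K_\ell,\kappa_\ell,r_\ell,s_\ell$ and $a_\ell(u)$ for the quantities above at resolution $\delta_\ell$ and shift $u$. Every level satisfies $\delta\le\delta_\ell\le\eps^2$. With $\Lambda=1000n^3$, take
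\begin{equation}\label{eq:N}
N=\bigg\lceil\Lambda\bigg(\max_{\ell\le\bar\ell}\frac{K_\ell\delta_\ell}{\eps^4}+\frac{K_0\sqrt\delta}{\eps^2}+\frac{\sqrt{K_0}}{\eps^2}+\frac{K_0^{2/3}}{\eps^{4/3}}\bigg)\bigg\rceil .
\end{equation}
The product $K_\ell\delta_\ell$ is monotone in $\delta_\ell$, so it is at most $44^d(\delta^{1-d/2}+\eps^{2-d})$. The procedure therefore uses $16N+15\le C^d\Phi$ samples. For $\ell<\bar\ell$ put
\[
\alpha_\ell=\frac{\kappa_\ell\eps^2}n,\qquad \lambda_\ell=\frac1{\alpha_\ell}\int_0^1a_\ell(u)\,du,
\]
and put $\lambda_{\bar\ell}=0$. These numbers are not random.

\paragraph{Step 1: a fixed level.}
Let $g_\ell$ be the layer that the procedure trains if it selects level $\ell$. We claim that
\begin{equation}\label{eq:level}
\E\,L(g_\ell(V))-L(V)\le\delta_\ell(1-4\lambda_\ell),\qquad \E\,\CE(g_\ell(V))\le\eps\big(1+3\sqrt{\lambda_\ell}\big).
\end{equation}
For $\ell=\bar\ell$ we have $\delta_\ell^2\ge\eps^4/(256n^2)$, so $N\ge2dK_\ell/\delta_\ell$. Theorem~\ref{thm:finite} then gives \eqref{eq:level}.

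For $\ell<\bar\ell$, average Lemma~\ref{lem:step} over $u$ and apply Lemma~\ref{lem:grid}. This gives \eqref{eq:level} provided that $s_\ell\alpha_\ell\ge8\delta_\ell$, which we check in two cases.

Suppose $s_\ell=\sqrt{\delta_\ell/r_\ell}$. Since $K_\ell\sqrt{\delta_\ell}\le K_0\sqrt\delta$, equation \eqref{eq:N} gives $\kappa_\ell\ge\Lambda\delta_\ell/\eps^4$ and $\kappa_\ell\ge\Lambda\sqrt{\delta_\ell}/\eps^2$. Hence $\alpha_\ell^2\ge128\,\delta_\ell\max(\kappa_\ell,1)\ge64\,\delta_\ell r_\ell$, as needed.

Otherwise $s_\ell=1/r_\ell$ and $r_\ell>1/\delta_\ell\ge1$. Then $r_\ell\le2\kappa_\ell$, so $s_\ell\alpha_\ell\ge\eps^2/(2n)\ge8\delta_\ell$ by the definition of $\bar\ell$.

\paragraph{Step 2: accuracy of the scores.}
Let $F_\ell$ be the event $|\hat\lambda_\ell-\lambda_\ell|>(1+\lambda_\ell)/2$. We claim that
\begin{equation}\label{eq:F}
P(F_\ell)\le4^{-\ell}/(1+\lambda_\ell).
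\end{equation}
This is trivial for $\ell=\bar\ell$, so let $\ell<\bar\ell$. By Lemma~\ref{lem:test} and Jensen's inequality, the score of one batch has mean $\lambda_\ell$ and variance at most $2r_\ell/(N\alpha_\ell^2)+12\lambda_\ell r_\ell/(N\alpha_\ell)$. Since $r_\ell\le\kappa_\ell+1$,
\[
\frac{r_\ell}{N\alpha_\ell^2}\le n^2\Big(\frac{K_\ell}{N^2\eps^4}+\frac{K_\ell^2}{N^3\eps^4}\Big),\qquad
\frac{r_\ell}{N\alpha_\ell}\le n\Big(\frac1{N\eps^2}+\frac{K_\ell}{N^2\eps^2}\Big).
\]
We have $K_\ell\le2^{-\ell/2}K_0$ and $K_0\ge\delta^{-1/2}\ge2^{\ell/2}$. The last two terms of \eqref{eq:N} thus make each of the four fractions in parentheses at most $2^{-\ell/4}/\Lambda$. So the variance is at most $0.012\,(1+\lambda_\ell)2^{-\ell/4}$.

By Chebyshev's inequality, one score errs by more than $(1+\lambda_\ell)/2$ with probability at most $\beta=2^{-\ell/4}/(4(1+\lambda_\ell))$. The median errs only if at least $8$ of the $15$ scores do. This has probability at most $2^{15}\beta^8$, which proves \eqref{eq:F}. No independence between levels is needed below.

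\paragraph{Step 3: the selected level.}
The selected level $\hat\ell$ is independent of the final shift and batch, so \eqref{eq:level} applies conditionally on the scores and on $\hat\ell$.

Outside $F_\ell$ we have $\lambda_\ell\le2\hat\lambda_\ell+1$. The selection rule gives $\E\max(\hat\lambda_{\hat\ell},0)\le1+2=3$. By \eqref{eq:F},
\[
\E\lambda_{\hat\ell}\le7+\sum_\ell\lambda_\ell P(F_\ell)\le9 .
\]
So the expected calibration error is at most $10\eps$.

If $\ell^*=0$, the expected excess loss given the scores is at most $\delta$. If $\ell^*=\ell+1$, then $\hat\lambda_\ell>2$, and by \eqref{eq:level} it is at most
\[
2\delta_\ell-4\delta_\ell\lambda_\ell/\hat\lambda_\ell .
\]
Outside $F_\ell$ we then have $\lambda_\ell\ge(2\hat\lambda_\ell-1)/3\ge\hat\lambda_\ell/2$, so this bound is at most $0$. On $F_\ell$ it is at most $2\delta_\ell$. The expected excess loss is therefore at most $\delta+\sum_\ell2\delta_\ell4^{-\ell}\le5\delta$.

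The procedure is thus a $(10\eps,5\delta)$-calibrator. Running it with parameters $(\eps/10,\delta/100)$ changes $\Phi$ and the number of cells by factors of at most $C^d$. This completes the proof.\qed

\section{Proof of the lower bound in Theorem~\ref{thm:main}}\label{app:lower}

Fix an $(\eps,\delta)$-calibrator with $N$ samples. Put $\tau=100\eps\le\frac14$ and $\rho=10\sqrt\delta$. We show that, unless $N$ is large, calibration forces the method to move many predictions by more than $\rho$. It must then recover the loss caused by these moves, and it must avoid them when $V$ is already calibrated.

\subsection{The hard distributions}

Let $v_1,\dots,v_M$ be a maximal subset of $\Delta'=\{v\in\Delta:v_y\ge1/(2n)\text{ for all }y\}$ with pairwise $\ell_1$ distances greater than $2\rho$. The balls of radius $2\rho$ about these points cover $\Delta'$. After projection onto the first $d$ coordinates, $\Delta'$ has volume $2^{-d}/d!$ and each ball has volume at most $(4\rho)^d/d!$. Hence
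\begin{equation}\label{eq:M}
M\ge80^{-d}\delta^{-d/2}.
\end{equation}
The sets $B_j=\{w:\|w-v_j\|_1\le\rho\}$ are disjoint.

Let $\xi\in\R^n$ have $\lfloor n/2\rfloor$ entries $1/n$, as many entries $-1/n$, and one entry $0$ if $n$ is odd. Then $\sum_y\xi_y=0$, $\frac23\le\|\xi\|_1\le1$ and $|\xi_y|\le2v_{j,y}$. In this appendix put
\[
\kappa=\frac{100N}M,\qquad h=\max(\kappa,1),\qquad \gamma=\frac\kappa{2h}\le\frac12,\qquad x=\frac{2\tau^2\kappa^2}h=2\tau^2\min(\kappa,\kappa^2).
\]

Each atom $j$ independently receives a \emph{type} $(\omega_j,\sigma_j)$. With probability $\gamma$ it is \emph{heavy}, with $\omega_j=h/\kappa$ and $\sigma_j=0$. Otherwise it is \emph{light}, with $\omega_j=1$. Under the prior $\Pi_1$ a light atom has a uniform sign $\sigma_j=\pm1$, and under the prior $\Pi_0$ it has $\sigma_j=0$. With $\Omega=\frac1M\sum_j\omega_j$, the types define the law
\[
P(V=v_j)=\frac{\omega_j}{M\Omega},\qquad P(\cdot\mid V=v_j)=\eta_j=v_j+\sigma_j\tau\xi .
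\]
We have $\omega_j\ge1$, $\E\Omega\le\frac32$, and $\eta_j\ge v_j/2$ coordinatewise.

Draw a Poisson number of samples, with mean $\kappa M\Omega\ge100N$. If there are at least $N$, run the method on $N$ of them, chosen and ordered at random. Otherwise return the identity, which has excess loss $0$ and calibration error at most $\tau$. By Chebyshev's inequality the second case has probability at most $1/98$. For every choice of types, the expected error is then at most $\eps+\tau/98\le\tau/49$, and the expected excess loss is at most $\delta$. So under either prior,
\begin{equation}\label{eq:guarantee}
\E[\Omega\,\CE(g(V))]\le\tau/32,\qquad \E\big[\Omega\,(L(g(V))-L(V))\big]\le3\delta/2 .
\end{equation}

Let $O_j$ be the vector of label counts at atom $j$. Given the types, its coordinates are independent Poisson variables with mean vector $\kappa\omega_j\eta_j$. The triples $(\omega_j,\sigma_j,O_j)$ are independent over $j$, and $g$ is a function of $O=(O_j)_j$ and an independent seed. So, given $O$ and the seed, the types are independent, and the law of the $j$-th type depends only on $O_j$.

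Let $G_j$ be the law of $g(v_j)$ for the returned $g$. The fraction of predictions that are moved far is
\[
\mathcal E=\frac1M\sum_jG_j(B_j^c)\in[0,1].
\]
We write $\E_1$ and $\E_0$ for expectations under the two priors.

\subsection{Lemma about Poisson counts}

Fix an atom $j$. Let $P_+,P_-,P_0$ be the laws of $O_j$ for a light atom with $\sigma_j=1,-1,0$, and let $P_{\rm h}$ be its law for a heavy atom. Put $\bar P=(P_++P_-)/2$. The laws of $O_j$ under the two priors are
\[
Q_1=(1-\gamma)\bar P+\gamma P_{\rm h},\qquad Q_0=(1-\gamma)P_0+\gamma P_{\rm h}.
\]
Sums without an index run over all count vectors.

\begin{lemma}\label{lem:poisson}
If $x\le10^{-3}$, then
\[
\sum\frac{(P_+-P_-)^2}{P_{\rm h}}\le11x,\qquad \sum\frac{(\bar P-P_0)^2}{P_{\rm h}}\le2x^2 .
\]
\end{lemma}

\begin{proof}
For product Poisson laws $P,P',P''$ with mean vectors $\mu,\mu',\mu''$, summing the exponential series gives
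\[
\sum\frac{PP'}{P''}=\exp\sum_y\frac{(\mu_y-\mu''_y)(\mu'_y-\mu''_y)}{\mu''_y}.
\]
The mean of $P_\sigma$ is $\kappa(v_j+\sigma\tau\xi)$, and the mean of $P_{\rm h}$ is $hv_j$. Since $\sum_y\xi_y=0$, we get $\sum P_\sigma P_{\sigma'}/P_{\rm h}=Ae^{\sigma\sigma'x_j}$, where
\[
A=e^{(h-\kappa)^2/h}\le e,\qquad x_j=\frac{\kappa^2\tau^2}h\sum_y\frac{\xi_y^2}{v_{j,y}}\le x .
\]
The two sums in the lemma equal $4A\sinh x_j$ and $A(\cosh x_j-1)$, and the bounds follow.
\end{proof}

\subsection{Calibration forces large moves}

\begin{lemma}\label{lem:move}
If $x\le10^{-3}$, then $\E_1\mathcal E\ge2/5$.
\end{lemma}

\begin{proof}
Let $\nu=\sum_jG_j$ and $\psi_j=dG_j/d\nu$. Then
\[
\Omega\,\CE(g(V))=\frac1M\int\Big\|\sum_i\omega_i\psi_i(w)(\eta_i-w)\Big\|_1\,\nu(dw).
\]
Condition on $O$ and the seed. Let $\pi_j\le\frac12$ be the smaller of the posterior probabilities of $\sigma_j=1$ and $\sigma_j=-1$. Fix $w\in B_j$ and all types other than the $j$-th. The vectors inside the norm for $\sigma_j=1$ and $\sigma_j=-1$ differ by $2\tau\psi_j(w)\xi$. By the triangle inequality, the conditional expectation of the norm is at least $\frac43\tau\pi_j\psi_j(w)$. Integrating over the disjoint sets $B_j$ gives
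\[
\frac\tau{32}\ge\frac{4\tau}{3M}\sum_j\E_1[\pi_jG_j(B_j)]\ge\frac{4\tau}3\Big(\frac1M\sum_j\E_1\pi_j-\frac12\E_1\mathcal E\Big).
\]
Cauchy--Schwarz and Lemma~\ref{lem:poisson} give $\TV(P_+,P_-)\le\frac12\sqrt{11x}\le\frac1{10}$. So
\[
\E_1\pi_j=\frac{1-\gamma}2\big(1-\TV(P_+,P_-)\big)\ge\frac9{40}.
\]
It follows that $\E_1\mathcal E\ge2\big(\frac9{40}-\frac3{128}\big)>\frac25$.
\end{proof}

\subsection{The cost of large moves}

\begin{lemma}\label{lem:cost}
If $x\le10^{-3}$, then $\tau^2x\ge\delta/13$ and $Mx^2/\gamma\ge1/8$.
\end{lemma}

\begin{proof}
Consider a prediction $w$ at atom $j$, and put $D=\|w-v_j\|_1$. Let $\phi(t)=t-1-\log t\ge0$, and let $\zeta_j(w)=\sum_y(\xi_y/v_{j,y})(w_y-v_{j,y})$, so that $|\zeta_j(w)|\le2D$. Since $\eta_j\ge v_j/2$ and $\sum_yv_{j,y}\phi(w_y/v_{j,y})=\KL(v_j\|w)\ge D^2/2$, the excess loss of this prediction is
\[
\sum_y\eta_{j,y}\log\frac{v_{j,y}}{w_y}=\sum_y\eta_{j,y}\,\phi\Big(\frac{w_y}{v_{j,y}}\Big)-\sigma_j\tau\zeta_j(w)\ge\frac{D^2}4-\sigma_j\tau\zeta_j(w).
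\]
Under $\Pi_1$, put $\bar\omega_j=\E_1[\omega_j\mid O_j]\ge1$ and $\mu_j=\E_1[\omega_j\sigma_j\mid O_j]$. Multiply the last display by $\omega_j$ and take its expectation given $O$ and the seed. The result is at least
\begin{equation}\label{eq:amgm}
\frac{\bar\omega_jD^2}4-2\tau|\mu_j|D\ge\frac{D^2}8-\frac{8\tau^2\mu_j^2}{\bar\omega_j}.
\end{equation}
By Bayes' rule, with all laws evaluated at $O_j$,
\[
\mu_j=\frac{(1-\gamma)(P_+-P_-)}{2Q_1},\qquad \bar\omega_j\ge\frac h\kappa\cdot\frac{\gamma P_{\rm h}}{Q_1}=\frac{P_{\rm h}}{2Q_1}.
\]
Lemma~\ref{lem:poisson} therefore gives $\E_1[\mu_j^2/\bar\omega_j]\le11x/2$. Now integrate \eqref{eq:amgm} against $G_j$, average over $j$, and use \eqref{eq:guarantee} and Lemma~\ref{lem:move}:
\[
\frac{3\delta}2\ge\frac{\rho^2}8\,\E_1\mathcal E-44\tau^2x\ge5\delta-44\tau^2x .
\]
This proves the first claim.

Under $\Pi_0$, the excess loss of $w$ at atom $j$ is $\KL(v_j\|w)\ge D^2/2$. So \eqref{eq:guarantee} gives $\E_0\mathcal E\le3\delta/\rho^2=0.03$. Under both priors $\mathcal E$ is the same function of $O$ and the seed. By Lemma~\ref{lem:move}, the two laws of $O$ are thus at total variation distance at least $0.37$. By Pinsker's inequality their KL divergence is at least $\frac14$. On the other hand, each atom contributes
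\[
\KL(Q_1\|Q_0)\le\sum\frac{(Q_1-Q_0)^2}{Q_0}\le\sum\frac{(\bar P-P_0)^2}{\gamma P_{\rm h}}\le\frac{2x^2}\gamma .
\]
Summing over the $M$ atoms proves the second claim.
\end{proof}

\subsection{Completing the proof}

Suppose $\delta\ge\eps^2$. Either $x>10^{-3}$ or Lemma~\ref{lem:cost} applies, and in both cases $x\ge c$. Hence $\kappa\ge c/\eps^2$, that is, $N\ge cM/\eps^2$. With \eqref{eq:M} this is the required bound.

Suppose $\delta<\eps^2$. We claim that
\begin{equation}\label{eq:four}
N\ge c\Big(\frac{M\delta}{\eps^4}+\frac{M\sqrt\delta}{\eps^2}+\frac{\sqrt M}{\eps^2}+\frac{M^{2/3}}{\eps^{4/3}}\Big).
\end{equation}
If $x>10^{-3}$, then $N\ge cM/\eps^2$, and $M/\eps^2$ is at least as large as each of the four terms. Otherwise Lemma~\ref{lem:cost} applies. Since $x^2/\gamma=8\tau^4\min(\kappa^2,\kappa^3)$, it gives
\[
\min(\kappa,\kappa^2)\ge c\,\delta/\eps^4,\qquad M\min(\kappa^2,\kappa^3)\ge c/\eps^4 .
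\]
As $\kappa=100N/M$, the first inequality gives the first two terms of \eqref{eq:four}, and the second gives the last two.

Finally, the method is also an $(\eps,\eps^2)$-calibrator, so the first case gives $N\ge c^d\eps^{-d-2}$. Together with \eqref{eq:M} and \eqref{eq:four}, this proves $N\ge c^d\Phi$.\qed

\section{Proof of Theorem~\ref{thm:many}}

\subsection{A random partition}

Put $t=(\log N)/(4n)\le\frac14$. Draw $\lceil\sqrt N\log n\rceil$ centres $c_j$ independently and uniformly from $\Delta$. Assign $v$ to the first centre with $c_j\ge tv$ coordinatewise. If there is none, assign $v$ to an extra cell whose centre is the uniform vector.

The points that dominate $tv$ form a copy of the simplex scaled by $1-t$. Each centre therefore succeeds with probability $(1-t)^d\ge e^{-2tn}=N^{-1/2}$, and any given $v$ falls in the extra cell with probability at most $1/n$. We have $\log(v_y/c_{j,y})\le\log(1/t)$ in an ordinary cell, and $\log(v_y/c_{j,y})\le\log n$ in the extra cell. Hence
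\[
\E\,L(c_J)\le L(V)+\log(1/t)+(\log n)/n .
\]
There are $K\le(n+1)\sqrt N$ cells, so $2dK/(N+1)\le2n^2/\sqrt N\le\eps^2$. By Lemma~\ref{lem:full}, full training gives expected error at most $\eps$. Its expected excess loss is at most $\log(n/\log N)+\log4+1/e+\eps^2/2$, which proves (a).

\subsection{Lemma about sparse graphs}

Put $M=N^3$ and $k=\lceil4\eps^{-1}\log N\rceil\le5\eps^{-1}\log N$.

\begin{lemma}\label{lem:graph}
There is a bipartite multigraph between $M$ atoms and the $n$ classes, with $k$ edges at each atom, that has the following property. For every set $I$ of atoms and every set $H$ of at most $\eps n/e^2$ classes, at most $\eps k(|I|+|H|)$ edges join $I$ to $H$.
\end{lemma}

\begin{proof}
Choose the class of each edge independently and uniformly. For nonempty $I$ and $H$, put $z=\eps k(|I|+|H|)$. The number of edges from $I$ to $H$ is binomial with mean $\mu\le z/e^2$. By the Chernoff bound, it exceeds $z$ with probability at most $(e\mu/z)^z\le e^{-z}$. Since $(M+n)e^{-\eps k}\le2/N\le\frac12$, these probabilities sum to at most
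\[
(1+e^{-\eps k})^{M+n}-1\le e^{1/2}-1<1 .\qedhere
\]
\end{proof}

\subsection{A calibrated network that must be degraded}

Fix the graph of Lemma~\ref{lem:graph}. Let $v_j$ be the law of the following label. With probability $1-\eps/n$, follow a uniformly chosen edge at atom $j$. Otherwise draw from a vector $v'_j\in\Delta$, where the $v'_j$ are chosen so that the $v_j$ are distinct.

Let $J$ be a uniform atom, let $V=v_J$, and draw $Y$ from $v_J$. Call this law $\mathcal D$. It has $\CE(V)=0$, and
\[
L(V)\le\log k+(\eps/n)\log n+\log2\le\log(\eps^{-1}\log N)+3 .
\]
For the returned $g$, put $W=g(V)$ and $\pi_w(j)=P(J=j\mid W=w)$. Since $J$ is uniform, $\pi$ is determined by $g$. Let $E_1$ be the event $\pi_W(J)\ge2W_Y$.

\paragraph{Step 1: $P(E_1)\le2\eps$ under $\mathcal D$.}
Consider a second experiment. Draw a table of independent labels $y_j\sim v_j$, and let the sample and the test point have uniform atoms $J$ and labels $Y=y_J$. For a fixed table and a fixed $g$ we have $P(y\mid W)=\sum_{j:y_j=y}\pi_W(j)$. So the conditional probability of $E_1$ is at most
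\[
\E\sum_yP(y\mid W)\,\mathbf 1\{P(y\mid W)\ge2W_y\}\le2\,\E\sum_y\big(P(y\mid W)-W_y\big)_+=\CE(W).
\]
The guarantee of the method holds for every table, so $P(E_1)\le\eps$ in the second experiment. Given that the $N$ sample atoms and the test atom are distinct, the sample and test point have the same joint law in both experiments. The atoms fail to be distinct with probability at most $N^2/M\le\eps$. This proves the claim.

\paragraph{Step 2: the true class rarely gets a large score.}
We now work under $\mathcal D$. Let $H_w=\{y:w_y\ge e^2/(\eps n)\}$, which has at most $\eps n/e^2$ elements. Let $E_2$ be the event that $Y$ was drawn along an edge, $Y\in H_W$, and $E_1$ fails. Given $g$ and $W=w$, its probability is at most
\[
\frac1k\sum_{\text{edges }(j,y):\,y\in H_w}\min\big(\pi_w(j),2w_y\big)=\frac1k\int_0^\infty\#\{\text{edges from }I_z\text{ to }H_{w,z}\}\,dz,
\]
where $I_z=\{j:\pi_w(j)>z\}$ and $H_{w,z}=\{y\in H_w:2w_y>z\}$. By Lemma~\ref{lem:graph}, this is at most $\eps\int_0^\infty(|I_z|+|H_{w,z}|)\,dz\le3\eps$.

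\paragraph{Step 3: the loss.}
With probability at least $1-6\eps$, the label is drawn along an edge and neither $E_1$ nor $E_2$ occurs. Then $V_Y\ge1/(2k)$ and $W_Y<e^2/(\eps n)$, so
\[
\log\frac{V_Y}{W_Y}\ge\Gamma:=\log\frac{\eps^2n}{10e^2\log N}.
\]
The positive part of $\log(V_Y/W_Y)$ thus has expectation at least $(1-6\eps)\Gamma$. Its negative part has expectation at most $\frac1e\E[W_Y/V_Y]=\frac1e$, because $Y$ has law $V$ given $(V,W)$. The expected excess loss is therefore at least $(1-6\eps)\Gamma-1/e$. Since $\log(10e^2)+1/e<5$, this proves (b).\qed

\end{document}
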